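\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}

\title{Sequential Auction Prices are Nearly Competitive with Two-Unit Demand\\[.2cm]
(but need not be with three, if tie-breaking has memory)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With three or more buyers, prices in a full information sequential auction of identical items can rise as well as fall. We ask how far they can stray from the market-clearing price when every buyer is small. Buyers have weakly decreasing marginal values, and each round is decided by dropout bids. Let there be $T$ items and let $s_1\ge s_2\ge\cdots$ list all the marginal values. If each buyer wants at most two items then, for any number of buyers and any tie-breaking rule, every winner pays an average price between $s_{T+2}$ and $s_{T+1}$. In particular, the law of one price holds whenever these two values coincide. No such lower bound exists when buyers want three items and tie-breaking may depend on the order of the earlier wins. For all $N\ge2$ and $T\ge 2N+20$, we give an auction of this kind with $s_{T+N}=1$, and an equilibrium in which all but the last $2N+19$ items are free. With the same kind of tie-breaking and demands of at most nine, all but $O(N)$ items can be free even though $s_{T-N}=s_{T+N}=1$.
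\end{abstract}

\section{Introduction}
In a competitive market, identical items sell at one price. In a sequential auction they often do not. Milgrom and Weber~\cite{MW} predicted constant expected prices for unit-demand buyers with independent private values, but Ashenfelter~\cite{Ash} found that prices at wine auctions tend to fall. One explanation is market power. A buyer who wants several items may give up an early one so as to face weaker competition later. Gale and Stegeman~\cite{GS} isolated this effect in a full information model with two buyers and proved that prices weakly decline. Related models were studied by Katzman~\cite{Kat}, for two rounds, and by Rodriguez~\cite{Rod}. The structure and efficiency of two-buyer equilibria are now well understood~\cite{ALV,AV}.

Much less is known for more buyers. Each round is then an auction with externalities, because a loser cares who wins. Paes Leme, Syrgkanis and Tardos~\cite{PST} showed how to solve such a round with an ascending price procedure. Narayan, Prebet and Vetta~\cite{NPV} studied the resulting \emph{dropout bids}, and showed that the way ties between them are broken can change the prices and the utilities. They also found a three-buyer auction with prices $15,17,0,\dots,0$.

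In that example two of the buyers each want at least half of the supply. So it is tempting to regard irregular prices as a feature of small markets. Suppose instead that there are a million items and nobody wants more than a few. \emph{Must the prices then be close to the market-clearing price?}

\subsection{Results and Overview of the Paper}
The answer depends on whether ``a few'' means two or three. We assume weakly decreasing marginal values throughout and consider the equilibria given by dropout bids, as described in Section~\ref{sec:model}. We allow the tie-breaking rule to have \emph{memory}: it may consult the sequence of earlier winners. The rules of~\cite{NPV} have no memory, so they are a special case. Write $s_1\ge s_2\ge\cdots$ for the marginal values of all the buyers. With $T$ items, the lowest market-clearing price is $s_{T+1}$.

In Section~\ref{sec:two} we treat buyers who want at most two items. Under every tie-breaking rule, each buyer does at least as well as it would at the price $s_{T+1}$, and no item sells for less than $s_{T+2}$. Consequently any two prices differ by at most $2(s_{T+1}-s_{T+2})$, however many buyers and items there are.

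One might expect three-unit demand merely to replace $s_{T+2}$ by $s_{T+3}$. In Section~\ref{sec:three} we show that, if tie-breaking has memory, it cannot be replaced by $s_{T+N}$ for any constant $N$. Indeed, demand at price $1$ can exceed supply by $\varepsilon T$ while the first $(1-2\varepsilon)T-O(1)$ items are given away. In Section~\ref{sec:thick} we extend this example, using demands of at most nine, to a market whose clearing price is unique and is unaffected by adding or removing $\varepsilon T$ items. We do not know whether these two examples have memoryless analogues.

The closest earlier constructions are those of~\cite{PST} and of Feldman, Lucier and Syrgkanis~\cite{FLS}. There, large additive buyers refrain from competing for early items because they fear the consequences in the auctions for a few special items sold at the end. We borrow this idea, together with the idea of Beno\^it and Krishna~\cite{BK} that multiple equilibria near the end of a finite game can enforce cooperation earlier. Our setting has no special items and no large buyers. Moreover, a price war will not serve as the threat. If a purchase by either of two buyers starts a war, then each wants to move before the other, and this raises their dropout bids. The punishments must therefore be individual.

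\section{The Sequential Auction Model}\label{sec:model}
There are $n\ge2$ buyers and $T$ identical items, sold one per round. Buyer $i$ has commonly known marginal values $v_i(1)\ge v_i(2)\ge\cdots\ge0$. Finitely many are positive, and their number is the buyer's \emph{demand}. A \emph{node} $x=(x_1,\dots,x_n)$ records how many items each buyer has won. At $x$ there remain $t=T-\sum_i x_i$ items, and the \emph{residual values} of buyer $i$ are $v_i(x_i+1),v_i(x_i+2),\dots$. A win by buyer $j$ leads to the child $x+e_j$. Let $s_m(x)$ be the $m$th largest residual value over all the buyers, so $s_m=s_m(0)$.

The \emph{forward utility} $u_i$ is the value of the items that $i$ wins from $x$ onwards, less the payments for them. Suppose that play at each child $x+e_j$ has been fixed, with forward utilities $u^j$. Then
\[
w_{i,j}=v_i(x_i+1)+u^i_i-u^j_i
\]
is the most that $i$ will pay for the current item when the alternative is that $j$ wins it.

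\subsection{The Ascending Price Mechanism}
All buyers are initially active and the price is zero. At price $p$, an active buyer $i$ may drop out if $w_{i,j}\le p$ for every other active buyer $j$. Buyers drop out one at a time, and the price rises only when nobody may drop out. The last active buyer wins at the current price. This is the mechanism of~\cite[Section 2.3]{NPV}. Its outcome is that of a Nash equilibrium of the first-price auction for the current item, in bids that survive the iterative deletion of weakly dominated strategies~\cite{PST,NPV}. Our proofs use only the mechanism itself.

The \emph{overbidding graph} at price $p$ has an arc $(i,j)$ whenever $w_{i,j}>p$. We say that a set $S$ of buyers \emph{supports} $p$ if each $i\in S$ has $w_{i,j}\ge p$ for some other $j\in S$.

\begin{lemma}\label{lem:stage}
(a) If buyer $k$ wins at price $p$ then $w_{i,k}\le p$ for all $i\neq k$. If $p>0$ then, in addition, some set containing $k$ supports $p$.

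(b) Suppose the overbidding graph at $p\ge0$ is acyclic and has no arc entering $k$. Suppose also that $p=0$ or some set containing $k$ supports $p$. Then $k$ wins at price $p$ for some order of dropping out.
\end{lemma}
\begin{proof}
(a) Each $i\neq k$ dropped out at a price at most $p$ while $k$ was active. If $p>0$, let $S$ be the set of buyers active when the price reaches $p$. None of them could drop out at prices just below $p$, so $S$ supports $p$.

(b) The first member of a supporting set to drop out cannot do so below $p$. So the price reaches $p$ with $k$ active. As long as other buyers are active, they induce an acyclic graph, which has a sink. This sink has no arc to $k$, so it may drop out. Repeat until only $k$ remains.
\end{proof}

\subsection{Equilibria and Tie-Breaking Rules}
An \emph{equilibrium at $x$} is defined recursively. If $t=0$ there is nothing to choose. Otherwise it consists of an equilibrium at each child, together with an outcome of the mechanism for the resulting values $w_{i,j}$. The only freedom lies in breaking ties between buyers who may drop out at the same moment. In~\cite{NPV} this choice is a function of the overbidding graph among the last active buyers. Our definition also permits different choices at the same node when it is reached by different sequences of winners. This is what we mean by memory.

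Suppose $k$ wins at price $p$. Then $u_i=u_i^k$ for $i\ne k$, and $u_k=v_k(x_k+1)-p+u^k_k$. Lemma~\ref{lem:stage}(a) gives
\begin{equation}\label{eq:buy}
u_i\ \ge\ v_i(x_i+1)-p+u^i_i\qquad\text{for every } i.
\end{equation}
If $p>0$ and $S\ni k$ supports $p$, then also
\begin{equation}\label{eq:wait}
\text{for every $i$ there is a $j\in S\setminus\{i\}$ with } u_i\ge u_i^j .
\end{equation}
Indeed, take $j=k$ when $i\neq k$, and take $j$ with $w_{k,j}\ge p$ when $i=k$. It follows by induction that forward utilities are non-negative.

\section{Auctions with Two-Unit Demand}\label{sec:two}
We begin with a lower bound on prices. It holds for arbitrary demands, but it counts only two values from each buyer. Let $r(x)$ be the $(t+2)$th largest entry in the list of the $2n$ numbers $v_i(x_i+1)$, $v_i(x_i+2)$. Set $r(x)=0$ if the list is too short.

\begin{theorem}\label{thm:floor}
In every equilibrium at $x$, every item sells for at least $r(x)$.
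\end{theorem}
\begin{proof}
We use induction on $t$. Put $r=r(x)$. Passing to a child deletes one entry from the list, adds another, and lowers $t$ by one. So $r(x+e_j)\ge r$, and all prices after the first are at least $r$.

Suppose $k$ wins the first item at a price $p<r$. Take any $i\neq k$ with $v_i(x_i+1)\ge r$. By~\eqref{eq:buy}, we have $u_i>v_i(x_i+1)-r\ge0$. Buyer $i$ cannot earn this much from at most one item priced at $r$ or more. So it wins at least two of the other $t-1$ items. Hence the buyers other than $k$ contribute at most $t-1$ entries of value at least $r$ to the list. Buyer $k$ contributes at most two. But there are at least $t+2$ such entries, a contradiction.
\end{proof}

\begin{theorem}\label{thm:two}
Suppose every buyer has demand at most two. Let $q=s_{T+1}$ and $r=s_{T+2}$. In every equilibrium:
\begin{enumerate}
\item[(i)] each buyer $i$ has utility at least $(v_i(1)-q)^++(v_i(2)-q)^+$, where $z^+=\max(z,0)$;
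\item[(ii)] each winner pays an average price in $[r,q]$, and every price lies in $[r,\,2q-r]$;
\item[(iii)] if $q=r$ then every item sells at price $q$ and the allocation maximizes welfare.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (i) at every node $x$ by induction on $t$, with $q=s_{t+1}(x)$ and $r=s_{t+2}(x)=r(x)$. Let $a_i\ge b_i$ be the first two residual values of $i$, and let $W_i=(a_i-q)^++(b_i-q)^+$. If $t=0$ then $W_i=0$. For $t\geq1$, observe that
\begin{equation}\label{eq:same}
a_j\ge q\quad\Longrightarrow\quad s_t(x+e_j)=q .
\end{equation}
Let $p$ be the first price. There are two cases.

Suppose $p\le q$. If $a_i\le q$ then $W_i=0\le u_i$. Otherwise \eqref{eq:same} and induction give $u^i_i\ge(b_i-q)^+$, and \eqref{eq:buy} gives $u_i\ge W_i$.

Suppose $p>q$. Let $S$ be a supporting set containing the winner. Each $j\in S$ has $a_j+u^j_j\ge p>q$. We claim that $a_j\ge q$. If not, then $b_j\le a_j\le r$, because no residual value lies strictly between $r$ and $q$. By Theorem~\ref{thm:floor}, all prices from $x+e_j$ onwards are at least $r$. Thus $u^j_j=0$ and $a_j>q$, a contradiction. So \eqref{eq:same} applies to every $j\in S$. Now \eqref{eq:wait} and induction give $u_i\ge u^j_i\ge W_i$ for some $j\in S\setminus\{i\}$. This proves (i).

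By (i), a buyer who wins $m$ items pays at most $mq$ in total. Each price is at least $r$ by Theorem~\ref{thm:floor}. If $r=0$ the buyer might win more than two items, but the others are worthless to it, so (i) still bounds its total payment by $2q$. In all cases no single payment exceeds $2q-r$, which proves (ii). If $q=r$ then all prices equal $q$, and by (i) each buyer receives a utility-maximizing quantity at that price. Summing over the buyers gives (iii).
\end{proof}

Thus, if demands are at most two and there are $L$ distinct positive marginal values, the law of one price holds for all but at most $L$ choices of $T$. We will see below that both ends of the interval $[r,2q-r]$ can be attained. Part (i) is known to fail for demand three, even with two buyers~\cite[Example 4]{ALV}. We next show that the lower bound on prices fails too, in arbitrarily large markets.

\section{An Auction with Three-Unit Demand and Free Items}\label{sec:three}
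\begin{theorem}\label{thm:three}
Let $N\ge2$ and $T\ge2N+20$. There is an auction with $T$ items, demands at most three, integer marginal values at most $100$, and
\[
s_{T+2}=\cdots=s_{T+N+1}=1,
\]
that has the following equilibrium under a tie-breaking rule with memory. The first $T-2N-19$ items sell at price $0$ and the others sell at price $1$.
\end{theorem}

Here is the idea. The supply is one short of the number of values exceeding $1$. One buyer, the \emph{anchor}, expects to be the one who goes short. If another buyer with multiunit demand takes a free item, then later ties are broken so that the anchor has a way to reduce its loss. This makes the anchor willing to bid $2$. Somebody must then outbid the anchor, and the tie is broken so that the deviator does it. Most of the work lies in constructing the anchor's way out.

\subsection{The Market}
We describe a family of markets that will also serve in Section~\ref{sec:thick}. The parameters are $H\in\{1,4\}$, $N\ge2$ and $E,A\ge0$.
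\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
Buyers & Number & Positive marginal values & Type $c_i$\\
\hline
anchor (Buyer $0$) & $1$ & $5$, repeated $H+2$ times & $4$\\
rivals & $H+2$ for each $c\in\{5,6,8\}$ & $c+1,\ c+1$ & $c$\\
wholesalers & $N$ & $100$, repeated $2H$ times, then $1$ & $99$\\
retailers & $E$ & $100$ & $99$\\
extras & $A$ & $1$ & --\\
\hline
\end{tabular}
\end{center}
The number of items is $T=7(H+2)+2HN+E+A-1$. Thus exactly $T+N+1$ marginal values are positive.

At a node, a buyer is \emph{live} if it has a positive residual value. It is a \emph{tail holder} if it has a residual value equal to $1$. Let $m_i$ be the number of its residual values that exceed $1$, and call it a \emph{racer} if $m_i\ge1$. The \emph{slack} of the node is $t-\sum_i m_i$.

We construct equilibria only at nodes reached through wins by live buyers. At any other node an arbitrary equilibrium will do. At the nodes we consider, the number of tail holders is $N+1$ plus the slack. A \emph{race node} is such a node with slack $-1$, so it has at least two tail holders. (Two-player games of a similar kind appear in~\cite{HV,Dud}.)

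It is convenient to measure everything against the price $1$. We call $\pi=p-1$ the \emph{surcharge}, and define the \emph{cost} of buyer $i$ by
\[
C_i=\sum_{m\ge1}\big(v_i(x_i+m)-1\big)^+\ -\ u_i .
\]
For a racer this is $m_ic_i-u_i$. A vector $C$ is \emph{attainable} at $x$ if it is the cost vector of an equilibrium at $x$. In every cost vector that we specify, non-racers have cost zero.

\begin{lemma}\label{lem:step}
Let $R$ be a set of live buyers that contains every racer. For $j\in R$ let $C^j$ be attainable at $x+e_j$, and put $\delta_{i,j}=C^j_i-C^i_i$ for distinct $i,j\in R$. Fix $k\in R$ and a number $\pi$, and call the arc $(i,j)$ \emph{heavy} if $\delta_{i,j}>\pi$. Suppose that the heavy arcs form an acyclic graph, that none enters $k$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\pi\ge0$, and $k$ lies in a set $S\subseteq R$ in which each $i$ has $\delta_{i,j}\ge\pi$ for some other $j\in S$;
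\item[(ii)] $\pi=-1$, and $R$ contains every live buyer.
\end{enumerate}
Then there is an equilibrium at $x$ in which $k$ wins at surcharge $\pi$, and its cost vector is $C^k+\pi e_k$.
\end{lemma}
\begin{proof}
Choose arbitrary equilibria at the other children. For $i,j\in R$, the definition of cost gives $w_{i,j}=1+\delta_{i,j}$. A buyer $i\notin R$ has no positive value left after a win, so $u^i_i=0$ and $w_{i,j}\le v_i(x_i+1)\le1+\pi$ for all $j$. Such buyers are sinks of the overbidding graph at price $1+\pi$. So Lemma~\ref{lem:stage}(b) applies.
\end{proof}

Unless we say otherwise, $R$ is the set of racers. Acyclicity is automatic when all heavy arcs enter the same buyer, or all leave the same buyer. The proofs below are by induction on $t$, and the next lemma provides their base case.

\begin{lemma}\label{lem:lone}
At a race node with only one racer $i$, there is an equilibrium in which $i$ wins every item at price $1$. Its cost is $c_i$.
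\end{lemma}
\begin{proof}
The cost is $(t+1)c_i-tc_i=c_i$. For $t\ge1$, use the inductive equilibrium at $x+e_i$ and take a tail holder $z\neq i$. Then $w_{z,i}=1$ and
\[
w_{i,z}\ \ge\ (c_i+1)+(t-1)c_i-(t-1)(c_i+1)\ =\ c_i+2-t\ \ge\ 1,
\]
since $t=m_i-1\le c_i+1$ for every buyer in the table. So $\{i,z\}$ supports the price $1$. At that price only $i$ has outgoing arcs in the overbidding graph, so Lemma~\ref{lem:stage}(b) applies.
\end{proof}

\subsection{A Default Equilibrium}
The anchor or a rival is a \emph{contender} if $m_i=2$ and a \emph{single} if $m_i=1$. A \emph{follower} is a racer who is a single, a wholesaler or a retailer.

Let $x$ be a race node with $m_0\le2$ and with at least one contender or single. We define a vector $K(x)$ as follows. If there is a contender, let $b$ be the lowest type of a contender, and set
\[
K_i(x)=2b-c_i\ \text{ for contenders},\qquad K_i(x)=(b-c_i)^+\ \text{ for followers}.
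\]
If there is no contender, let $b$ be the lowest type of a single, and set $K_i(x)=m_ib$ for every racer. All entries of $K(x)$ are non-negative.

\begin{lemma}\label{lem:default}
The vector $K(x)$ is attainable at $x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lone}, we may assume there are at least two racers.

\emph{Case 1: there is no contender.} Let $\ell$ be a single of type $b$. Take $C^j=K(x+e_j)$ for $j\neq\ell$. Since $C^\ell_\ell=0$ in any equilibrium, we have $\delta_{i,j}=b$ whenever $j\ne\ell$. So at surcharge $b$ all heavy arcs enter $\ell$. Pick a racer $k\neq\ell$. If there is a third racer $k'$, take $S=\{k,k'\}$ and any attainable $C^\ell$. Otherwise take $C^\ell$ from Lemma~\ref{lem:lone}. Then $\delta_{k,\ell}=c_k-(m_k-1)b\ge b$, because either $k$ is a single or $c_k=99\ge m_kb$. So we may take $S=\{k,\ell\}$. In both cases $k$ wins at surcharge $b$, which attains $K(x)$.

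\emph{Case 2: there is a contender.} Let $\ell$ be a contender of type $b$, and take $C^j=K(x+e_j)$ for every racer $j$. For $j\neq\ell$, this is $K(x)$ with its $j$th entry replaced by zero. We now define a surcharge $\pi(x)$ and a winner $k$.

Suppose $\ell$ is not the only contender. Let $k$ have the lowest type $b'$ among the other contenders, and put $\pi(x)=2b-b'$. Then $C^\ell_\ell=b'-b$ and $C^\ell_k=b'\ge\pi(x)$. Every follower has $K_i(x)\le b-4\le 2b-8\le\pi(x)$.

Suppose $\ell$ is the only contender. Let $b''$ be the lowest type among $\ell$ and the singles, and put $\pi(x)=b-b''$. Let $k$ be a follower maximizing $K_k(x)$. Then $C^\ell_\ell=b''$, and every follower $i$ has $C^\ell_i\ge4\ge\pi(x)$.

In both situations $K_k(x)=\pi(x)$ and $\delta_{k,\ell}\ge\pi(x)$. Moreover,
\begin{equation}\label{eq:default}
\delta_{\ell,j}=\pi(x)\qquad\text{and}\qquad \delta_{i,j}=K_i(x)\le\pi(x)\qquad\text{for } i,j\neq\ell .
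\end{equation}
So all heavy arcs enter $\ell$. With $S=\{k,\ell\}$, buyer $k$ wins at surcharge $\pi(x)$, which attains $K(x)$.
\end{proof}

\begin{remark*}
Suppose the racers are the anchor, as a single, and two contenders of type $8$. This is an auction with four items and demands at most two, in which $q=5$ and $r=1$. The equilibrium above has prices $9,5,1,1$. So the interval $[r,2q-r]$ in Theorem~\ref{thm:two} is best possible.
\end{remark*}

\subsection{Choosing Who Pays}
In Case 2 several buyers may wish to stop $\ell$ from winning, although each would prefer somebody else to pay for doing so. Such free-riding is familiar in auctions with externalities~\cite{JM}. It lets us impose a cost on selected buyers. For a set $J$ of followers, let $K^{J,\lambda}(x)$ be obtained from $K(x)$ by replacing $K_i(x)$ with $\max(K_i(x),\lambda)$ for each $i\in J$.

\begin{lemma}\label{lem:charge}
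The vector $K^{J,\lambda}(x)$ is attainable at a race node $x$ in each of these cases:
\begin{enumerate}
\item[(a)] $\lambda=1$, the anchor is a single, and there is a contender of type $5$;
\item[(b)] $\lambda=4$, $|J|=1$, the anchor is a single, and the set of contender types is $\{8\}$, $\{6,8\}$ or $\{5,6,8\}$;
\item[(c)] $\lambda=3$, $|J|=1$, and the set of contender types is $\{4,5,6,8\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard from $J$ every $i$ with $K_i(x)\ge\lambda$. In case (a), this ensures that the anchor is not in $J$. If $J$ is now empty, apply Lemma~\ref{lem:default}. Otherwise we modify the round built in Case 2 of that lemma, keeping its notation.

First we compute $\pi(x)$. In case (a), it is $1$ if $\ell$ is the only contender, and at least $2$ otherwise. In case (b), it is $b>4$ if a second contender has type $b$. If not, it is $4$, because $2\cdot5-6=2\cdot6-8=8-4=4$. In case (c), it is $3$. So $\pi(x)\ge\lambda$ in every case.

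Suppose $\pi(x)>\lambda$. Then the winner $k$ is a contender other than $\ell$, and in case (b) it has type $b$. So the hypothesis still holds at $x+e_k$. Replace $C^k$ by $K^{J,\lambda}(x+e_k)$. The only effect is to raise $\delta_{i,k}$ to $\lambda$ for $i\in J$, which creates no heavy arc. Hence $k$ still wins at surcharge $\pi(x)$, and $K^{J,\lambda}(x)$ is attained.

Suppose $\pi(x)=\lambda$. Pick $i\in J$ and replace $C^i$ by $K^{J\setminus\{i\},\lambda}(x+e_i)$. This is attainable by induction in case (a), and it equals $K(x+e_i)$ in the other cases. If $\ell$ is the only contender then $C^\ell_i\ge4\ge\lambda$ already. Otherwise we are in case (b) or (c), and $\ell$ is the only contender of its type. Then case (b) holds at $x+e_\ell$, so we may replace $C^\ell$ by $K^{\{i\},4}(x+e_\ell)$. This leaves $C^\ell_\ell$ unchanged. Either way, $\delta_{i,\ell}\ge\lambda=\delta_{\ell,i}$. By~\eqref{eq:default}, all heavy arcs still enter $\ell$. With $S=\{i,\ell\}$, buyer $i$ wins at surcharge $\lambda$, and $K^{J,\lambda}(x)$ is attained.
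\end{proof}

We apply this lemma in two opposite ways. First we use it against the anchor, who then has no reason to bid above $1$. Let $Z$ be the vector in which the anchor has cost $4$ and everyone else has cost zero.

\begin{lemma}\label{lem:quiet}
Let $x$ be a race node. Suppose that either $m_0\ge3$, or $m_0=2$ and the set of types of rival contenders is $\emptyset$, $\{8\}$, $\{6,8\}$ or $\{5,6,8\}$. Then $Z$ is attained by an equilibrium in which every item sells at price~$1$.
\end{lemma}
\begin{proof}
Again we may assume there are at least two racers.

Let $m_0\ge3$. Take $C^j=Z$ for $j\neq0$. Take $C^0=Z$ if $m_0\geq4$, and $C^0=K(x+e_0)$ if $m_0=3$. Then $C^0_0=4$, so $\delta_{i,j}=0$ whenever $j\neq0$. Also $\delta_{i,0}\ge0$. Hence any racer $k\neq0$ can win at surcharge $0$, with $S=\{k,0\}$.

Let $m_0=2$. Take $C^0=K(x+e_0)$ if there is no rival contender. Otherwise take $C^0=K^{\{0\},4}(x+e_0)$, using Lemma~\ref{lem:charge}(b). For $j\ne0$, take $C^j=Z$ if the hypothesis holds at $x+e_j$, and $C^j=K(x+e_j)$ if not. The anchor has cost $4$ in all of these vectors, and $C^j_j=0$ for $j\neq0$. So $\delta_{0,j}=0\le\delta_{j,0}$.

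The hypothesis fails at $x+e_j$ only if $j$ is the last contender of type $6$ or the last contender of type $8$. In $K(x+e_j)$, the only buyers other than the anchor with a positive cost are contenders of types $5$ and $6$. These have a lower type than $j$. So at surcharge $0$, every heavy arc either enters the anchor or goes from a rival contender to one of higher type. No heavy arc leaves the anchor, so there is no cycle. Let $k$ be a rival contender of lowest type, or any follower if there is no rival contender. Then $C^k=Z$, and $k$ wins at surcharge $0$ with $S=\{k,0\}$.
\end{proof}

Second, we use it against the rivals. This gives the anchor its way out.

\begin{lemma}\label{lem:escape}
Let $x$ be a race node with $m_0=2$ and with at least two contenders of each of the types $5$, $6$ and $8$. Then some attainable vector gives cost $3$ to the anchor and cost $1$ to every follower.
\end{lemma}
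\begin{proof}
Let $J$ be the set of followers at $x$. Take $C^0=K^{J,1}(x+e_0)$, using Lemma~\ref{lem:charge}(a). In this vector the anchor and the members of $J$ have cost $1$, and a rival contender $i$ has cost $10-c_i$. For a rival contender $j$, take $C^j=K^{\{j\},3}(x+e_j)$, using Lemma~\ref{lem:charge}(c). For $j\in J$, take $C^j=K(x+e_j)$. The values $\delta_{i,j}$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $j=0$ & $j\neq0$\\
\hline
$i$ the anchor & -- & $4-1=3$\\
$i$ a rival contender & $(10-c_i)-3\le2$ & $(8-c_i)-3\le0$\\
$i$ a follower & $1$ & $0$\\
\hline
\end{tabular}
\end{center}
At surcharge $2$, all heavy arcs leave the anchor. Let $S$ consist of the anchor and a contender of type $5$. Then the anchor wins at surcharge $2$, and its cost is $2+1=3$.
\end{proof}

\subsection{Selling Items for Free}
Call a race node \emph{$(\rho,\tau)$-stocked} if it has at least $\rho$ contenders of each of the types $5$, $6$ and $8$, and every tail holder has $m_i\ge\tau$. The next lemma provides a reward, a punishment and a phase of free items. Theorem~\ref{thm:three} needs only $(R_0)$, $(P_1)$ and $(F_1)$.

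\begin{lemma}\label{lem:main}
Let $x$ be a race node with $m_0=h+2$.
\begin{enumerate}
\item[$(R_h)$] Let $h\ge0$ and let $x$ be $(h+2,2h+1)$-stocked. Then some attainable vector gives cost $3$ to the anchor and cost $1$ to every follower.
\item[$(P_h)$] Let $h\ge1$ and let $x$ be $(h+1,2h-1)$-stocked. Then $Z+e_k$ is attainable for each follower $k$.
\item[$(F_h)$] Let $1\le g\le h$ and let $x$ be $(h+2,2h)$-stocked. Let $B$ be the set of racers with $m_i=1$. Then there is an equilibrium whose first $|B|+g$ prices are $0$ and whose other prices are $1$. The anchor has cost $4-g$, the members of $B$ have cost $-1$, and everyone else has cost $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement $(R_0)$ follows from Lemma~\ref{lem:escape}. Let $h\ge1$ and assume the statements for smaller $h$. We prove $(P_h)$, $(F_h)$ and $(R_h)$ in that order.

\medskip\noindent\emph{Proof of $(P_h)$.} Take $C^0$ from $(R_{h-1})$. Take $C^j=Z$ for $j\neq0$, using Lemma~\ref{lem:quiet}. For $i,j\neq0$ we have $\delta_{0,j}=4-3=1$ and $\delta_{i,j}=0$. So at surcharge $1$ all heavy arcs enter the anchor. Since $\delta_{k,0}=1$, buyer $k$ wins at surcharge $1$ with $S=\{k,0\}$.

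\medskip\noindent\emph{Proof of $(F_h)$.} Every tail holder is a racer, so every live buyer is a racer and Lemma~\ref{lem:step}(ii) is available. Let $D$ be the set of racers other than the anchor with $m_j\ge2$. For $j\in D$, the node $x+e_j$ is $(h+1,2h-1)$-stocked and $j$ is a follower there. So we may take $C^j=Z+e_j$ by $(P_h)$. We proceed by induction on $|B|$.

Suppose $B=\emptyset$. If $g=1$, take $C^0=Z$ from Lemma~\ref{lem:quiet}. If $g>1$, take $C^0$ from $(F_{h-1})$ with $g-1$ in place of $g$. Each $i\in D$ has $\delta_{i,j}=-1$ for all $j$. So at surcharge $-1$ all heavy arcs leave the anchor. The anchor wins at price $0$, and its cost is $4-(g-1)-1=4-g$.

Suppose $B\neq\emptyset$. Take $C^0=Z$. For $j\in B$, take $C^j$ from the induction on $|B|$, with the same $g$. Again each $i\in D$ has $\delta_{i,j}=-1$ for all $j$. For distinct $i,j\in B$ we have $\delta_{i,j}=-1$, and for $j\in B$ we have $\delta_{0,j}=-g\le-1$. So at surcharge $-1$, no heavy arc leaves $D$ and no heavy arc enters $B$. The anchor is the only other racer, so there is no cycle. Any member of $B$ can therefore win at price $0$.

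\medskip\noindent\emph{Proof of $(R_h)$.} We charge the followers one at a time and then give the anchor one free item. Precisely, let $x$ be $(h+2,2h)$-stocked. Let $J$ be a set of followers that contains every racer with $m_i=1$, and in which every tail holder has $m_i\ge2h+1$. We claim that the vector with cost $3$ for the anchor, cost $1$ on $J$, and cost $0$ elsewhere is attainable. Taking $J$ to be the set of all followers then gives $(R_h)$.

If $J=\emptyset$, the claim is $(F_h)$ with $g=1$. Otherwise pick $k\in J$. After a win, $k$ either ceases to be a racer or is a wholesaler with $m_k\ge2h\ge2$. So the hypothesis of the claim holds at $x+e_k$ for $J\setminus\{k\}$, and we take $C^k$ by induction on $|J|$. Take $C^0$ from $(R_{h-1})$, and take $C^j=Z$ for $j\neq0,k$. Then $\delta_{i,j}\le1$ whenever $j\neq0$, so at surcharge $1$ all heavy arcs enter the anchor. Choose a tail holder $z\neq k$. It is a follower, and
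\[
\delta_{k,0}=\delta_{0,z}=\delta_{z,0}=1 .
\]
With $S=\{k,0,z\}$, buyer $k$ wins at surcharge $1$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take $H=1$, $A=0$ and $E=T-2N-20$. Every demand is at most three. Exactly $T+1$ values exceed $1$, and $N$ values equal $1$. The initial node is a $(3,2)$-stocked race node with $m_0=3$, and its set $B$ consists of the retailers. By $(F_1)$, there is an equilibrium in which the first $E+1=T-2N-19$ prices are $0$ and the others are $1$.
\end{proof}

The role of memory is visible once the retailers have been served. If the anchor wins and then a wholesaler wins, play follows Lemma~\ref{lem:quiet}. If the same two buyers win in the opposite order, play follows Lemma~\ref{lem:escape}.

\section{Free Items in Thick Markets}\label{sec:thick}
In the auction above, the demand curve has a step next to the supply, since $s_{T+1}=5$ and $s_{T+2}=1$. With larger but still bounded demands, this step can be moved far away from the supply. The buyers then travel to it along the equilibrium path.

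\begin{theorem}\label{thm:thick}
Let $N\ge2$ and $T\ge9N+43$. There is an auction with $T$ items, demands at most nine, integer marginal values at most $100$, and
\[
s_{T-N}=\cdots=s_{T+N+1}=1,
\]
that has an equilibrium, under a tie-breaking rule with memory, with the price trajectory
\[
\underbrace{1,\dots,1}_{N+2},\ \underbrace{0,\dots,0}_{T-9N-39},\ \underbrace{1,\dots,1}_{8N+37}.
\]
\end{theorem}
\begin{proof}
Take $H=4$, $A=N+2$ and $E=T-9N-43$. Exactly $T-N-1$ values exceed $1$, and $2N+2$ values equal $1$. The initial slack is $N+1$.

First we claim that the zero vector is attainable at every node with non-negative slack. This is clear if $t=0$. Otherwise we use induction and Lemma~\ref{lem:step}, with $\pi=0$ and $S=R$. If the slack is positive, let $R$ be the set of live buyers. If the slack is zero and there are at least two racers, let $R$ be the set of racers. In both cases $|R|\ge2$ and we may take $C^j=0$ for all $j\in R$, so any member of $R$ can win. Finally, suppose the slack is zero and $k$ is the only racer. Let $R=\{k,z\}$, where $z\neq k$ is a tail holder. Take $C^k=0$, and take $C^z$ from Lemma~\ref{lem:lone}. Then $\delta_{k,z}=c_k$ and $\delta_{z,k}=0$, so $k$ can win. This proves the claim.

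Now order the extras. Let $y_a$ be the node at which the first $a$ extras have each won an item and nobody else has won anything. The node $y_A$ is a $(6,8)$-stocked race node with $m_0=6$. There we use $(F_4)$ with $g=4$. It has $E+4=T-9N-39$ free items, followed by $8N+37$ items at price $1$. The anchor has cost $4-4=0$, so no buyer has a positive cost.

We extend this equilibrium backwards to $y_0$. For $a<A$, let $k$ be the next extra at $y_a$, and let $R$ be the set of live buyers. Take $C^k$ to be the vector already attained at $y_{a+1}$. For every other live buyer $j$, the child $y_a+e_j$ has non-negative slack. (If $y_a$ has slack zero, then $k$ is the only live buyer who is not a racer.) So we may take $C^j=0$. Then $\delta_{i,k}\le0$, and $\delta_{i,j}=0$ for $j\neq k$. At surcharge $0$ there are no heavy arcs. With $S=R$, buyer $k$ wins at price $1$ and the cost vector is unchanged. At $y_0$ we obtain the stated trajectory.
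\end{proof}

\section{Conclusion}
When buyers want at most two items, a single gap in the demand curve controls the whole price trajectory, under any tie-breaking rule. When they want three and tie-breaking has memory, most items can be free in an arbitrarily large market with excess demand. Two questions remain. Is there a lower bound of the form $s_{T+f(d)}$ on prices, for demands at most $d$, under the memoryless rules of~\cite{NPV}? And with memory, what is the smallest demand that allows unequal prices when $s_{T-N}=s_{T+N}$ for arbitrarily large $N$? By Theorems~\ref{thm:two} and~\ref{thm:thick}, it lies between three and nine.

\end{document}
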